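\documentclass[11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Replica Cluster Variational Method: absence of a Replica Symmetric spin-glass solution with positive plaquette beliefs in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Replica Symmetric equations of the plaquette Replica Cluster Variational Method have been expected to possess a spin-glass solution at low temperature. We prove that on the square and triangular lattices they have none with positive beliefs. For any non-degenerate bounded or Gaussian distribution of the couplings, in zero field and at every $T\ge0$, each spin-flip symmetric solution with a non-negative plaquette belief has vanishing site fields. The messages may be arbitrary signed measures with finite first moments. For bounded couplings on the Nishimori line, the same holds for solutions with the Nishimori symmetry. On hypercubic lattices in $D\ge3$ we obtain a weaker conclusion: the link-to-site message of such a spin-glass solution would have to be exactly Gaussian. The obstruction is the deconvolution contained in the equations, which we analyze by reflection positivity.
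\end{abstract}

\maketitle

\section{Introduction}

Analytic work on the Edwards-Anderson spin glass \cite{EA} has gone furthest where loops can be ignored. On the Bethe lattice the Replica Symmetric (RS) ansatz gives a closed equation for the distribution of a local field. Below a critical temperature this equation acquires a spin-glass solution, in which the fields are non-zero and symmetrically distributed. That solution is the starting point for Replica Symmetry Breaking \cite{MP}.

The classical way to include the short loops of a finite-dimensional lattice is Kikuchi's Cluster Variational Method (CVM) \cite{Kikuchi,YFW}, and cluster approximations were applied early to random bonds \cite{Katsura}. Rizzo, Lage-Castellanos, Mulet and Ricci-Tersenghi \cite{RCVM} obtained a systematic theory by applying the CVM to the replicated, disorder-averaged model. At the plaquette level their RS equations involve a link-to-site message $q$ and a plaquette-to-link message $Q$. Two features are new with respect to the Bethe case. First, $Q$ is determined only through its convolution with two copies of $q$. Second, the messages need not be positive. Positivity is required only of the beliefs, which are the distributions of the local Hamiltonians \cite{RCVM}.

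For symmetric $\pm1$ couplings, numerical linear analysis finds an instability of the paramagnetic solution at $T_{\rm CVM}\simeq1.0$ on the triangular lattice \cite{RCVM} and at $T_{\rm CVM}\simeq0.82$ on the square lattice \cite{GBP}. A spin-glass solution was expected to branch off there. Lage-Castellanos, Mulet, Ricci-Tersenghi and Rizzo \cite{LMRR} extended the analysis to biased couplings, and singled out the solution of the equations in the low temperature phase as an open problem. They found the numerical deconvolution unstable and used instead an ansatz for the first moments. The lack of positivity is also discussed in \cite{DWZA}, where a different single-instance scheme is proposed. To our knowledge, the existence of the low temperature solution has not been settled.

We show that in two dimensions a spin-glass solution with positive beliefs does not exist, at any temperature, for bounded or Gaussian couplings. The mechanism is as follows. The equation for $Q$ says that a chain of links contains one more convolution factor $q$ at each end than a single link does. At a complex zero of the Fourier transform $\hat q$, the chain must therefore vanish to a higher order than the link. We represent the link by a self-adjoint operator and the chain by a power of it. These have the same kernel, so the order cannot increase, and $\hat q$ has no zeros. Positivity of the beliefs then forces $q$ to be Gaussian, and tail estimates force its variance to be zero.

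The operators come from a known construction, the reflection positive representations of the conformal semigroup of an interval \cite{LM,NO}. We also use the iterated Schwarz inequality of Osterwalder and Schrader \cite{OS} and a theorem of Marcinkiewicz \cite{Lukacs}.

Section \ref{sec:eq} gives the equations and the precise results. Section \ref{sec:pos} derives tail estimates from positivity, and Section \ref{sec:op} constructs the operators. Section \ref{sec:zero} contains the main argument and settles the case of bounded couplings. Gaussian couplings and the Nishimori line are treated in Sections \ref{sec:gauss} and \ref{sec:NL}, and Section \ref{sec:conc} lists what remains open. Two facts of complex analysis are proved in the Appendix.

\section{The Replica Symmetric equations and their solutions}
\label{sec:eq}

Consider $H=-\sum_{(ij)}J_{ij}s_is_j$ with independent, identically distributed couplings. Each site has $c$ neighbors, each link belongs to $p$ plaquettes, and each plaquette has $\ell$ sides. We treat the triangular lattice, $(c,p,\ell)=(6,2,3)$, and the hypercubic lattices in $D\ge2$, $(c,p,\ell)=(2D,2D-2,4)$. In two dimensions $p=2$. Put $\kappa=(c-2)/2$.

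At $T>0$ we absorb $\beta$ into all couplings and fields. At $T=0$ we do not rescale, and each sum of exponentials is replaced by its largest term. The law of a coupling in these units is $P$. \emph{Throughout, $P$ is not a point mass and is sub-Gaussian}, that is, $\int e^{\epsilon J^2}dP<\infty$ for some $\epsilon>0$.

A link Hamiltonian is a triple $x=(K,u,v)$, with transfer matrix $T_x(\sigma,\sigma')=e^{K\sigma\sigma'+u\sigma+v\sigma'}$. Links are joined in series by the associative product $x\circ x'$, defined by $T_xT_{x'}\propto T_{x\circ x'}$. A field $y$ on the left spin produces on the right spin the field
\[
\varphi_x(y)=v+f(K,y+u),\qquad
f(K,h)=\begin{cases}\operatorname{arctanh}(\tanh K\tanh h),&T>0,\\ \sgn(Kh)\min(|K|,|h|),&T=0,\end{cases}
\]
and $\varphi_{x\circ x'}(y)=\varphi_{x'}(\varphi_x(y))$. For finite signed measures on $\R^3$ we write $*$ for convolution, and $\mu\circ\mu'$ for the image of $\mu\otimes\mu'$ under the series product.

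Identify $P$ with $P\otimes\delta\otimes\delta$, and put $W=\delta\otimes q\otimes q$, $q_R=\delta\otimes\delta\otimes q$ and $E=P*Q^{*(p-1)}$. The RS equations of \cite{RCVM,GBP,LMRR} are
\begin{align}
q&=\text{image of }P*Q^{*p}*q_R^{*(c-1)}\text{ under }(K,u,v)\mapsto u+f(K,v),\label{eq:q}\\
Q*W&=\big(E*q_R^{*(c-2)}\big)^{\circ(\ell-2)}\circ E.\label{eq:Q}
\end{align}
A \emph{solution} is a pair of finite signed measures, $q$ on $\R$ and $Q$ on $\R^3$, of mass one and with finite first absolute moments, satisfying (\ref{eq:q}) and (\ref{eq:Q}). Since links have no orientation, $Q$ is invariant under the transposition $u\leftrightarrow v$.

It is convenient to share the messages entering each corner of a plaquette between its two sides. Define
\begin{equation}
A=P*Q^{*(p-1)}*W^{*\kappa},\qquad S=A^{\circ(\ell-1)},\qquad \lambda=A*S.\label{eq:A}
\end{equation}
Then (\ref{eq:Q}) gives
\begin{equation}
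S=Q*W^{*(\kappa+1)},\qquad \lambda=P*Q^{*p}*W^{*(c-1)}.\label{eq:S}
\end{equation}
The measure $\lambda$ is the link belief. Label the corners of a plaquette by $j\in\mathbb Z_\ell$ and put $x_j=(K_j,u_j,v_j)$ on the side $(j,j+1)$. The \emph{plaquette belief} $b$ is the image of $A^{\otimes\ell}$ in the variables $K_j$ and $h_j=v_{j-1}+u_j$.

A solution is \emph{admissible} if $b\ge0$, which is the positivity requirement of \cite{RCVM}. It is \emph{symmetric} if $q$ is even and $Q$ is invariant under $(K,u,v)\mapsto(K,-u,-v)$. It is \emph{paramagnetic} if $q=\delta$ and $Q$ is carried by $u=v=0$. A spin-glass solution is a symmetric one with $q\ne\delta$.

\begin{theorem}\label{th:main}
On the square or triangular lattice, let $T\ge0$ and let $P$ be Gaussian or have bounded support. Every symmetric admissible solution has $q=\delta$. If $T>0$, it is paramagnetic.
\end{theorem}

This covers the $\pm1$ model of \cite{LMRR} for every density $0<\rho<1$ of ferromagnetic bonds. The main step holds in every dimension, and part of it needs no positivity.

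\begin{theorem}\label{th:D}
On any of the above lattices, let $T\ge0$ and let $(q,Q)$ be a symmetric solution.

(i) If the total variation measure $|b|$ has all exponential moments, then $\hat q^{\,c}$ extends to an entire function without zeros.

(ii) If the solution is admissible, then $q$ is $\delta$ or a centered Gaussian.
\end{theorem}

Call a measure $\mu$ on $\R^3$ \emph{Nishimori symmetric} if its images under the left spin flip $(K,u,v)\mapsto(-K,-u,v)$ and the right spin flip $(K,u,v)\mapsto(-K,u,-v)$ are $e^{-2K-2u}\mu$ and $e^{-2K-2v}\mu$. For $P$ this is the definition of the Nishimori line \cite{Nishimori}. For the messages it is the natural symmetry of a ferromagnetic solution on that line.

\begin{theorem}\label{th:NL}
On the square or triangular lattice, let $T>0$ and let $P$ have bounded support. Every admissible solution for which $P$, $W$ and $Q$ are Nishimori symmetric is paramagnetic.
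\end{theorem}

Theorem \ref{th:main} also limits what approximate schemes can achieve.

\begin{corollary}
In the setting of Theorem \ref{th:main}, let $(q_k,Q_k)$ be trial messages of mass one with the transposition and spin-flip symmetries. Suppose that their total variations and first absolute moments are bounded, that the residuals of (\ref{eq:q}) and (\ref{eq:Q}) tend weakly to zero, and that the negative mass of $b_k$ tends to zero. Then $q_k\to\delta$ weakly.
\end{corollary}

Indeed, the total variation measures are bounded and tight. Hence subsequences converge weakly, and products and continuous images pass to the limit. Each limit is a symmetric admissible solution.

\section{Consequences of the positivity of the beliefs}
\label{sec:pos}

Write $\E$ for integration against $b$. Summing over the spins $2,\dots,\ell-1$ gives
\[
x_1\circ\dots\circ x_{\ell-1}=(U,\;u_1+g,\;v_{\ell-1}+g'),
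\]
where $U,g,g'$ depend only on $K_1,\dots,K_{\ell-1}$ and the interior fields $h_2,\dots,h_{\ell-1}$. For a chain of any length,
\begin{equation}
|U|\le\min_{1\le j<\ell}|K_j|,\qquad |U|+|g|\le|K_1|,\qquad |U|+|g'|\le|K_{\ell-1}|.\label{eq:bounds}
\end{equation}
The first bound holds because $\varphi_x$ is 1-Lipschitz and its range has length $2|K|$. For the second, set $u_1=0$. The ratios between the two rows of the product matrix are $e^{2(g\pm U)}$, and they are weighted averages of the ratios $e^{\pm2K_1}$ for the first factor. The third bound is the transpose of the second. The case $T=0$ follows by taking the limit.

The effective Hamiltonian of the spins $1$ and $0$ is $(K_0+U,h_1+g,h_0+g')$, with law $\lambda$. The effective field on spin $1$ is
\[
\eta=h_1+g+f_0,\qquad f_0=f(K_0+U,h_0+g'),
\]
and by (\ref{eq:q}) its law is $q^{*c}$. The next two lemmas do not use spin-flip symmetry.

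\begin{lemma}\label{lem:id}
For an admissible solution, $\eta=\frac c2\,\E[\,pg-(p-2)f_0\mid\eta\,]$.
\end{lemma}

\begin{proof}
Let $F$ be bounded and measurable. Realize $\lambda$ on the product of its factors in (\ref{eq:S}). Let $X$ be the integral of $F(\eta)$ times the left field of one factor $Q$. Let $Y$ be the same integral for one factor $W$. Then
\[
\E[(h_1+g)F(\eta)]=pX+(c-1)Y,\qquad \E[\eta F(\eta)]=cY.
\]
The second identity holds because, by (\ref{eq:q}), $\eta$ is a sum of $c$ variables with joint measure $q^{\otimes c}$, of which $c-1$ are the left fields of the factors $W$.

In $\lambda=A*S$, the factor $A$ is the side $x_0$ transposed. It contains $p-1$ factors $Q$ and $\kappa$ factors $W$, so $\int v_0F(\eta)\,dA^{\otimes\ell}=(p-1)X+\kappa Y$. The reflection of the plaquette that fixes corner $1$ preserves $A^{\otimes\ell}$ and $\eta$, and exchanges $v_0$ with $u_1$. Therefore $\E[h_1F(\eta)]=2(p-1)X+(c-2)Y$. Subtracting,
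\[
\E[gF(\eta)]=Y-(p-2)X,\qquad \E[f_0F(\eta)]=Y-pX.
\]
Eliminating $X$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:tails}
For an admissible solution, $\ln\E e^{\tau|Z|}$ is finite and grows at most polynomially as $\tau\to\infty$, for $Z=K_j,h_j,\eta$. If $p=2$ it is $O(\tau^2)$. If moreover $P$ has bounded support, it is $O(\tau\ln\tau)$.
\end{lemma}

\begin{proof}
By (\ref{eq:S}), the first marginal of $Q$ is the law of $U$ under $b$, so it is a probability measure. The $K_j$ are independent, each distributed as $J+U_1+\dots+U_{p-1}$, where the summands are independent and the $U_i$ are copies of $U$.

Put $m_B=\E e^{\tau\min(|U|,B)}$. Splitting according to whether $|K_2|\le y$ and using (\ref{eq:bounds}), we get
\[
m_B\le e^{\tau y}+\PP(|K_2|>y)\,\E e^{\tau|J|}\,m_B^{p-1}.
\]
Choose $y$ with $2^{p-1}\PP(|K_2|>y)\E e^{|J|}<1/2$, and then $0<\tau\le1$ with $e^{\tau y}<3/2$. The inequality excludes $m_B=2$. Since $m_B$ is continuous in $B$ and $m_0=1$, we obtain $\E e^{\tau|U|}\le2$.

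Let $L(\tau)=\ln\E e^{\tau|U|}$. From $|U|\le(|K_1|+|K_2|)/2$,
\[
L(2\tau)\le2\ln\E e^{\tau|J|}+2(p-1)L(\tau).
\]
Iteration gives all the stated bounds for $U$, and hence for $K_j$. We have $|g|\le|K_1|$ and $|f_0|\le|K_0|+|K_1|$. Lemma \ref{lem:id} and Jensen's inequality transfer the bounds to $\eta$, and then to $h_1=\eta-g-f_0$. All corners are equivalent.
\end{proof}

\section{Chains of links as operators}
\label{sec:op}

We now represent the series product on Hilbert spaces. At $T>0$ there is one representation for each integer $n\ge1$. Put
\[
j_x(y)=\varphi_x'(y)^n,\qquad R(y)=(\cosh y)^{-2n}.
\]
The transform $\hat R(t)=2^{2n-1}\Gamma(n+it/2)\Gamma(n-it/2)/\Gamma(2n)$ is positive on $\R$ and has no zeros in $|\mathrm{Im}\,t|<2n$. Let $\mathcal H$ be the completion of the finite complex measures on $\R$ for the inner product
\[
\langle m,m'\rangle=\iint R(y-y')\,m(dy)\,\overline{m'}(dy').
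\]
At $T=0$ there is one representation for each $\vartheta>0$ and $\varepsilon\in\{0,1\}$. Here $\mathcal H=L^2(\R)$, $\hat R=1$, and
\[
j_x(y)=(\sgn K)^\varepsilon\,\mathbf 1\{|y+u|<|K|-\vartheta\}.
\]
In both cases let $\pi(x)m$ be the image of $j_xm$ under $\varphi_x$, and put $x^*=(K,-v,-u)$.

\begin{lemma}\label{lem:rep}
Each $\pi(x)$ is a contraction, $\pi(x\circ x')=\pi(x')\pi(x)$, and $\pi(x)^*=\pi(x^*)$.
\end{lemma}

\begin{proof}
At $T>0$ the product rule is the chain rule. A direct computation gives
\begin{equation}
j_x(y)R(\varphi_x(y)-y')=\left[\frac{4\det T_x}{\big(\sum_{\sigma,\sigma'}e^{y\sigma}T_x(\sigma,\sigma')e^{-y'\sigma'}\big)^2}\right]^n=j_{x^*}(y')R(\varphi_{x^*}(y')-y).\label{eq:adj}
\end{equation}
This is the adjoint relation on measures. Put $B=\pi(x^*)\pi(x)$. Since $|j_x|\le1$ and $R\le1$, the numbers $\langle B^km,m\rangle$ are bounded in $k$. For $\|m\|=1$, repeated use of the Schwarz inequality gives $\langle Bm,m\rangle\le\langle B^{2^k}m,m\rangle^{2^{-k}}$. Letting $k\to\infty$ yields $\|\pi(x)m\|\le1$.

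At $T=0$, $j_x(y)\ne0$ exactly when $\varphi_x$ is injective on a neighborhood of $[y-\vartheta,y+\vartheta]$, and there it has slope $\sgn K$. This gives the product rule. The operator $\pi(x)$ is a partial isometry between the intervals of half-length $|K|-\vartheta$ centered at $-u$ and at $v$, and $\pi(x^*)$ is its reverse.
\end{proof}

Let $e_t(x)\in\mathcal H$ be the image of $j_x(y)e^{-ity}dy$ under $\varphi_x$. Then
\[
e_t(K,u,v)=e^{itu}e_t(K,0,v),\qquad \pi(x')e_t(x)=e_t(x\circ x'),
\]
and changing $v$ translates $e_t$. For real $t$ we have $\|e_t(x)\|\le1+2|K|$. In the strip $|\mathrm{Im}\,t|<n$ the vector $e_t(K,0,v)$ is holomorphic, with norm at most $Ce^{C|K|}$. At $T>0$ this follows from $|\partial_yf(K,y)|\le e^{2|K|-2|y|}$. At $T=0$ it holds for any chosen $n$.

For real $t,r$, the adjoint relation gives
\begin{equation}
\langle e_t(x),e_r(x'^*)\rangle=e^{itu+irv}\chi(K;t,r)\quad\text{where }(K,u,v)=x\circ x',\label{eq:chi}
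\end{equation}
with
\[
\chi(K;t,r)=\hat R(r)\int j_{(K,0,0)}(y)\,e^{-ity+irf(K,y)}\,dy.
\]
The function $\chi$ is holomorphic when $t$ and $r$ lie in the strip, and is bounded there by $Ce^{C|K|}$.

Taken together, these representations lose information only on links with $K=0$.

\begin{lemma}\label{lem:sep}
Let $z\in\mathbb C$, and let $\alpha(dK,dv)$ be a complex measure with all exponential moments. Suppose that $\int e_z(K,0,v)\,d\alpha=0$ for every $n>|z|$ if $T>0$, or for every $(\vartheta,\varepsilon)$ if $T=0$. Then $\alpha$ is carried by $\{K=0\}$.
\end{lemma}

\begin{proof}
Let $T>0$. By (\ref{eq:adj}),
\[
\langle e_z(K,0,v),\delta_y\rangle=\hat R(z)\,[\partial_vf(K,v-y)]^n\,e^{izf(K,v-y)}.
\]
Put $\xi_\pm=\tanh(v\pm K)$, $\zeta=\xi_+-\xi_-$, $w=\tanh y$ and $\alpha'=e^{izf(K,v)}\alpha$. The hypothesis implies
\[
\int\zeta^n(1-\xi_+w)^{-n+iz/2}(1-\xi_-w)^{-n-iz/2}\,d\alpha'=0,\qquad -1<w<1.
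\]
In the product of the last two factors, the coefficient of $w^k$ is a homogeneous polynomial of degree $k$ in $(\xi_-,\zeta)$. At $\zeta=0$ it equals $\binom{2n+k-1}{k}\xi_-^k$. Induction on $k$ therefore gives $\int\zeta^n\xi_-^k\,d\alpha'=0$ for all $k\ge0$ and all $n>|z|$. The coordinates $(\xi_-,\zeta)$ are bounded and determine $(K,v)$. By polynomial approximation $\zeta^n\alpha'=0$, and $\zeta$ vanishes only at $K=0$.

Let $T=0$. Combining $\varepsilon=0$ and $\varepsilon=1$ separates the two signs of $K$. For each sign, every $\vartheta$ and almost every $y$,
\[
\int_{\pm K>0}\mathbf 1\{v-|K|<y-\vartheta,\ v+|K|>y+\vartheta\}\,e^{\pm izv}\,d\alpha=0.
\]
These quadrants in the variables $(v-|K|,v+|K|)$ determine a finite measure on the open half-plane $|K|>0$.
\end{proof}

\section{The deconvolution and the zeros of the messages}
\label{sec:zero}

Assume the hypotheses of Theorem \ref{th:D}(i). Write $\hat\mu(s,t,r)=\int e^{i(sK+tu+rv)}d\mu$ and $\psi(t)=\hat A(0,t,0)$, which is real by symmetry. We have no tail estimates for the signed messages themselves. We therefore work with the following combinations, which extend to entire functions by (\ref{eq:bounds}) and the hypothesis on $b$:
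\begin{equation}
\begin{aligned}
&\hat q(t)^c=\E e^{it\eta},\qquad \psi(t)^2=\E e^{ith_1},\qquad \hat\lambda=\hat A\hat S,\\
&\hat\nu(s,t,r):=\hat A(s,t,r)\psi(t)\psi(r)=\E e^{i(sK_1+th_1+rh_2)},\\
&\hat\Gamma(s,t,r):=\hat S(s,t,r)\hat A(0,t,r)=\E e^{i(sU+t(h_1+g)+r(h_0+g'))}.
\end{aligned}\label{eq:entire}
\end{equation}
Put $N(t,r)=\hat\nu(0,t,r)$. We also use the partial transforms
\begin{align*}
\nu_t(dK,dv)&=\E[e^{ith_1};\,K_1\in dK,\,h_2\in dv],\\
\Gamma_{t,r}(dK)&=\E[e^{it(h_1+g)+ir(h_0+g')};\,U\in dK].
\end{align*}
They are entire in every exponentially weighted total variation norm.

Fix $z\in\mathbb C$. For a non-zero entire function $F(s,t,r)$, let $\ord F$ be the largest $k$ such that $(t-z)^k$ divides $F$. If $F$ is defined only for real arguments and $F^jF_1=F_2$, with $j\ge1$ and $F_1,F_2$ non-zero entire functions, put $\ord F=(\ord F_2-\ord F_1)/j$. This is well defined and additive under products. By (\ref{eq:S}) and (\ref{eq:entire}) it applies to $\hat q$, $\psi$, $\hat A$, $\hat S$ and $\hat Q$. Factors not depending on $t$ have order zero. By uniqueness of Fourier transforms, $\nu_t$ and $\Gamma_{t,r}$ vanish on $t=z$ to the orders of $\hat\nu$ and $\hat\Gamma$.

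\begin{proposition}
For every $z\in\mathbb C$, $\ \ord\hat S\le\ord\hat A$.
\end{proposition}

\begin{proof}
Suppose that $\ord\hat S>\ord\hat A$. Let $k=\ord\hat\nu$, and let $\alpha\ne0$ be the coefficient of $(t-z)^k$ in $\nu_t$. Fix any representation with $n>|z|$, and let $\mathbb D=\{|t|<n\}$.

\emph{Step 1: a self-adjoint operator.} For real $t$ put
\[
M=\int\pi(x)\,dA(x),\qquad e_t(A)=\int e_t(x)\,dA(x),\qquad V(t)=\psi(t)e_t(A).
\]
The real measure $A$ is invariant under transposition and spin flip, hence under $x\mapsto x^*$. Thus $M$ is bounded and self-adjoint. Let $\mathcal H_0=(\ker M)^\perp$ be the closure of its range.

Since $A$ has a finite first moment, $e_t(A)$ is bounded and continuous in $t$. For Schwartz functions $F$, which are dense in $\mathcal H$, we have $MF=(2\pi)^{-1}\int\hat F(t)e_t(A)\,dt$. A vector is therefore orthogonal to the range of $M$ if and only if it is orthogonal to every $e_t(A)$. The real zeros of $\psi$ are isolated. Hence the vectors $V(t)$ have closed span $\mathcal H_0$, even if a discrete set of values of $t$ is omitted. By (\ref{eq:chi}),
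\begin{equation}
\langle M^jV(t),V(r)\rangle=\psi(t)\psi(r)\int e^{itu+irv}\chi(K;t,r)\,dA^{\circ(j+2)}.\label{eq:gram}
\end{equation}
Taking $j=\ell-3$ and multiplying by $N$ gives
\begin{equation}
N(t,r)\,\langle M^{\ell-3}V(t),V(r)\rangle=\psi(t)^2\psi(r)^2\int\chi(K;t,r)\,\Gamma_{t,r}(dK).\label{eq:key}
\end{equation}

\emph{Step 2: continuation of $V$.} We claim that $\langle V(t),V(r)\rangle$ extends holomorphically to $\mathbb D^2$. For $\ell=4$, write $x_1\circ x_2=(U',u_1+g_1,v_2+g_2)$. The two factors $\psi$ in (\ref{eq:gram}) are supplied by the sides $x_0$ and $x_3$, so
\[
\langle V(t),V(r)\rangle=\E\big[\chi(U';t,r)\,e^{it(h_1+g_1)+ir(h_3+g_2)}\big],
\]
which is holomorphic.

For $\ell=3$ we have $p=2$, so that (\ref{eq:A}) and (\ref{eq:S}) give
\begin{equation}
\hat P(s)\,\hat S(s,t,r)=\hat A(s,t,r)\,\hat q(t)\hat q(r)\qquad(p=2).\label{eq:p2}
\end{equation}
Then $\hat q(t)=\hat\lambda(0,t,0)/\psi(t)^2$ is meromorphic, and it is entire because its $c$-th power is entire. The Fourier transform of the measure $\psi(t)^2\psi(r)^2\Gamma_{t,r}/N(t,r)$ is $\hat\nu\,\hat q(t)\hat q(r)/\hat P(s)$. This is entire in $(t,r)$ for a dense set of real $s$. By Lemma \ref{lem:div} in the Appendix, the measure itself is entire in each weighted norm. The claim now follows from (\ref{eq:key}).

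By Lemma \ref{lem:gram} in the Appendix, $V$ extends to a holomorphic map $\mathbb D\to\mathcal H_0$.

\emph{Step 3: the zero passes from the chain to the link.} For real $r$, identity (\ref{eq:key}) continues to $t\in\mathbb D$. Outside a discrete set of $r$, the function $N(\cdot,r)$ vanishes at $z$ to order exactly $\ord N$. Since $\hat\Gamma\psi(t)\psi(r)=N\hat S$, for these $r$ the inner product in (\ref{eq:key}) vanishes to order at least
\[
2\ord\psi+\ord\hat\Gamma-\ord N=\ord\psi+\ord\hat S>\ord\psi+\ord\hat A=k.
\]
Let $V_k\in\mathcal H_0$ be the coefficient of $(t-z)^k$ in $V$. The vector $M^{\ell-3}V_k$ lies in $\mathcal H_0$ and is orthogonal to all these $V(r)$, so it is zero. As $M$ is injective on $\mathcal H_0$, we get $V_k=0$.

Translations are unitary on $\mathcal H$, so convolution with the $v$-marginal of $A$ is a bounded operator. It sends $V(t)$ to $\int e_t(K,0,v)\,d\nu_t$, for real $t$ and hence in $\mathbb D$. Taking the coefficient of $(t-z)^k$ gives $\int e_z(K,0,v)\,d\alpha=0$. The representation was arbitrary, so by Lemma \ref{lem:sep} $\alpha$ is carried by $K=0$.

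\emph{Step 4: the couplings are random.} The transform $\hat\alpha=\hat\alpha(r)$ is now independent of $s$. Up to factors depending only on $(t,r)$, $\hat\nu$ equals $\hat P\hat Q^{p-1}$ and $\hat\Gamma$ equals $\hat Q$. Therefore
\[
\hat\nu(s,t,r)\,\hat\Gamma(0,t,r)^{p-1}=\hat P(s)\,\hat\Gamma(s,t,r)^{p-1}\,\hat\nu(0,t,r).
\]
Let $\gamma(s,r)$ be the leading coefficient of $\hat\Gamma$ at $t=z$. Choose a real $r$ with $\hat\alpha(r)\ne0$ and $\gamma(\cdot,r)\not\equiv0$. Comparing coefficients shows that $\hat P(s)\gamma(s,r)^{p-1}$ is a non-zero constant. The function $\gamma(\cdot,r)$ is entire, and it is bounded on $\R$ because it is the transform of a finite measure. Thus $\hat P$ has no complex zeros and $\inf_\R|\hat P|>0$.

By Hadamard's theorem, a zero-free entire function of finite order is the exponential of a polynomial. By Marcinkiewicz's theorem \cite{Lukacs}, a probability measure with such a transform is a Gaussian or a point mass. Since $P$ is sub-Gaussian, $\hat P$ has finite order, and $\inf_\R|\hat P|>0$ leaves only a point mass. This was excluded.
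\end{proof}

\begin{proof}[Proof of Theorem \ref{th:D}]
Put $m=\ord\hat q(t)\ge0$ and $d=\ord\hat Q$. By (\ref{eq:A}) and (\ref{eq:S}), the Proposition reads $d+(\kappa+1)m\le(p-1)d+\kappa m$, that is,
\[
m\le(p-2)d.
\]
Let $\lambda_t(dK,dv)$ be the transform of $\lambda$ in $u$ alone. Then $\hat q(t)^c=\int e^{itf(K,v)}d\lambda_t$. Hence $cm\ge\ord\hat\lambda=pd+(c-1)m$, that is,
\[
m\ge pd.
\]
Together these give $d\le0$, and then $m=0$. Since $z$ was arbitrary, (i) follows.

For an admissible solution, Lemma \ref{lem:tails} supplies the hypothesis of (i) and shows that $\hat q^{\,c}$ has finite order. It is the transform of the probability law of $\eta$. The theorems of Hadamard and Marcinkiewicz, with the symmetry, give $\hat q(t)^c=e^{-cat^2/2}$ for some $a\ge0$. By continuity $\hat q(t)=e^{-at^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We have $\ln\E e^{\tau\eta}=ca\tau^2/2$. For bounded couplings this is $O(\tau\ln\tau)$ by Lemma \ref{lem:tails}, so $a=0$. For Gaussian couplings, $a=0$ is proved in Section \ref{sec:gauss}. Thus $q=\delta$.

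Let $T>0$. Almost surely under $b$, all the magnetizations of the plaquette vanish. The logarithm of its partition function is even and strictly convex in $(h_j)$, so every $h_j$ is zero. By (\ref{eq:entire}), $\psi=1$ and $\hat A$ does not depend on $(t,r)$. Thus $A$ is carried by $u=v=0$, and so is $Q=S$.
\end{proof}

\section{Gaussian couplings}
\label{sec:gauss}

Let $p=2$, let $P$ be Gaussian with variance $\sigma_J^2$, and suppose that a symmetric admissible solution has $\hat q(t)=e^{-at^2/2}$ with $a>0$. We reach a contradiction by looking at links with very large coupling. By Lemma \ref{lem:tails}, all $K_j$ and $h_j$ are sub-Gaussian. For large $s$ put
\[
\Phi(s,\tau)=\E e^{s|K_1|+\tau h_1},\qquad \Psi(s,\tau)=\E e^{s|U|+\tau(h_1+g)}.
\]
Equation (\ref{eq:p2}) gives $\hat P(s)\hat\Gamma(s,t,0)=\hat q(t)\hat\nu(s,t,0)$. Continuing to imaginary arguments and adding the two signs of $s$, we obtain, uniformly in $\tau$,
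\begin{equation}
\ln\Phi(s,\tau)=\ln\Psi(s,\tau)+\sigma_J^2s^2/2-a\tau^2/2+O(s).\label{eq:G1}
\end{equation}
The variables $(K_1,h_1),K_2,\dots,K_{\ell-1}$ are independent. For $0\le\tau\le s$, (\ref{eq:bounds}) therefore implies
\begin{equation}
\Psi((\ell-1)s,\tau)\le\Phi(s,\tau)\,\Phi(s,0)^{\ell-2}.\label{eq:G2}
\end{equation}
At $\tau=0$ this bound is nearly attained.

\begin{lemma}\label{lem:pin}
$\ln\Psi((\ell-1)s,0)\ge(\ell-1)\ln\Phi(s,0)-O(s^{3/2})$.
\end{lemma}

\begin{proof}
For a suitable $C$, the values $|K_1|>Cs$ contribute at most $1/2$ to $\Phi(s,0)\ge1$. So there is an interval $I=[y,y+1)$, with $0\le y\le Cs$, such that $w=\PP(|K_1|\in I)$ satisfies
\[
we^{sy}\ge\Phi(s,0)e^{-O(s)}.
\]
In particular $w\ge e^{-O(s^2)}$.

Condition $b$ on all $|K_j|$ lying in $I$, and write $\E_I$ for the expectation. The result is the plaquette belief built from $A_I=\mathbf 1\{|K|\in I\}A/w$. Jensen's inequality gives $\exp(\epsilon\E_Ih_j^2)\le w^{-\ell}\E e^{\epsilon h_j^2}$, so $\E_Ih_j^2=O(s^2)$. The kernel $\mathcal A(t,r)=\hat A_I(0,t,r)$ is bounded, real and symmetric, and
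\[
\mathcal A(t,0)^2=\E_I\cos(th_1),\qquad \mathcal A(t,r)\mathcal A(t,0)\mathcal A(r,0)=\E_I\cos(th_1+rh_2).
\]
For $|t|,|r|\le\epsilon'/s$, both right-hand sides lie in $[1/2,1]$. By continuity $0<\mathcal A(t,0)\le1$ there, and so $\mathcal A(t,r)\ge1/2$.

Let $\mathcal A$ act on $L^2$ of the standard Gaussian measure $\mathcal N$. Then
\begin{align*}
\ell=3:&\quad \E_Ie^{-h_2^2/2}=\int\mathcal A(t,0)^2\,d\mathcal N(t)\ge\mathrm{const}\cdot s^{-1},\\
\ell=4:&\quad \E_Ie^{-\sum_jh_j^2/2}=\operatorname{Tr}\mathcal A^4\ge\|\mathcal A\|^4\ge\mathrm{const}\cdot s^{-4}.
\end{align*}
In both cases the interior fields are at most $\sqrt s$ in absolute value with conditional probability at least $\mathrm{const}\cdot s^{-4}$. The conditioning on $K_0$ can be dropped, since $K_0$ is independent of the other couplings and the interior fields taken together.

With zero interior fields, $e^{-2|U|}\le\sum_{j=1}^{\ell-1}e^{-2|K_j|}$. The fields change $U$ by at most the sum of their absolute values. Hence $|U|\ge y-2\sqrt s-1$ with probability at least $\mathrm{const}\cdot s^{-4}w^{\ell-1}$, which proves the lemma.
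\end{proof}

Put $\Delta(s,\tau)=\ln[\Phi(s,\tau)/\Phi(s,0)]$. Spin-flip symmetry gives $\Delta\ge0$, and Lemma \ref{lem:tails} gives $\Delta(\tau,\tau)\le C\tau^2$ for large $\tau$. By (\ref{eq:G1}), (\ref{eq:G2}) and Lemma \ref{lem:pin},
\[
\Delta((\ell-1)s,\tau)\le\Delta(s,\tau)-a\tau^2/2+O(s^{3/2})\qquad(s\ge\tau).
\]
Iterating $k$ times from $s=\tau$ yields $0\le(C-ka/2)\tau^2+O_k(\tau^{3/2})$. This is false for $k>2C/a$ and $\tau$ large. Hence $a=0$, and the proof of Theorem \ref{th:main} is complete.

\section{The Nishimori line}
\label{sec:NL}

To prove Theorem \ref{th:NL} we recover self-adjointness by a change of weight. Convolution preserves the Nishimori symmetry, so $A$ and $|A|$ have it. The symmetry means that a measure is $T_x(+,+)/\sum_{\sigma,\sigma'}T_x(\sigma,\sigma')$ times a measure invariant under both single spin flips. Flipping the middle spin of two links leaves $x\circ x'$ unchanged, and averages $T_x(+,+)T_{x'}(+,+)$ to $\frac12(T_xT_{x'})(+,+)$. Hence the series product preserves the symmetry as well.

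For a Nishimori symmetric $\mu$ put $\mu'=e^{-u-v}\mu$. This measure is finite by the Schwarz inequality, because $e^{-2u-2v}|\mu|$ is the image of $|\mu|$ under the flip of both spins. It is invariant under that flip. Put also $q'=e^{-u}q$ and
\[
\tilde A=\omega(K)A',\qquad \omega(K)=e^{-K}(2\sinh2|K|)^{1/2}.
\]
With $\bar T_x=T_x/|\det T_x|^{1/2}$, we have $\tilde A=A/\bar T_x(+,+)$ on $K\ne0$. The measure $\tilde A$ is invariant under transposition and both flips, hence under $x\mapsto x^*$. Since $\sum_{\sigma,\sigma'}\bar T_x(\sigma,\sigma')\ge2$, summing over flips gives $\int(1+|K|)\,d|\tilde A|\le2\int(1+|K|)\,d|A|$. Finally $\bar T_x\bar T_{x'}=\bar T_{x\circ x'}$, so the average over middle spins gives
\begin{equation}
\tilde A^{\circ j}=2^{j-1}\omega\cdot(A^{\circ j})'.\label{eq:tilde}
\end{equation}

We now repeat the proof of the Proposition with the primed measures. The convolution identities in (\ref{eq:A}) and (\ref{eq:S}) are unchanged. The mass of $A'$ is not zero, since its $\ell$-th power is $\E e^{-\sum_jh_j}$. Up to powers of this mass, the expectations used there acquire the following weights:
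\begin{center}
\begin{tabular}{c|c}
quantity & weight\\ \hline
$\hat q^{\,c}$ & $e^{-\eta}$\\
$\psi^2,\ \hat\nu$ & $e^{-\sum_jh_j}$\\
$\hat\lambda,\ \hat\Gamma$ & $e^{-(h_1+g)-(h_0+g')}$\\
Step 2 for $\ell=4$ & $e^{-h_0-(h_1+g_1)-(h_3+g_2)}$
\end{tabular}
\end{center}
By Lemma \ref{lem:tails} all analyticity statements persist.

Define $M$ and $e_t(\tilde A)$ by integrating against $\tilde A$, and take $V(t)=\hat A'(0,t,0)\,e_t(\tilde A)$. Then $M$ is self-adjoint. By (\ref{eq:tilde}), identities (\ref{eq:gram}) and (\ref{eq:key}) hold for the primed measures, with $\chi$ multiplied by $\omega$ and a constant. Step 3 applies Lemma \ref{lem:sep} to $\omega\alpha$. Since $\omega$ vanishes only at $K=0$, the measure $\alpha$ is again carried by $K=0$. Step 4 is unchanged.

Thus $\ord\hat S'\le\ord\hat A'$, and (\ref{eq:p2}) shows that $\E e^{i(t+i)\eta}$ has no zeros. As before, $\eta$ is Gaussian or constant, and for bounded couplings Lemma \ref{lem:tails} forces it to be constant. So $q$ is a point mass, and the Nishimori symmetry places it at zero. The last paragraph of Section \ref{sec:zero} shows that the solution is paramagnetic. \qed

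\section{Conclusions}
\label{sec:conc}

On the square and triangular lattices, with bounded or Gaussian couplings, the plaquette Replica CVM has no RS spin-glass solution with positive beliefs and messages of finite first moment. No such solution branches off at $T_{\rm CVM}$, and none appears discontinuously elsewhere. The low temperature results of \cite{LMRR} in zero field should therefore be read as properties of the moment closure used there. By the Corollary, refining that closure cannot lead to a spin-glass solution in this class.

The linear instability itself is not in question. Nor do the theorems concern the magnetized fixed points of Generalized Belief Propagation on single instances \cite{GBP}, or the true phases of the Edwards-Anderson model.

Several cases remain open. In $D\ge3$ we have not excluded an exactly Gaussian $q$. We do not treat an external field, or ferromagnetic solutions without the Nishimori symmetry, because the operator $M$ is then not self-adjoint. Finally, the equations with Replica Symmetry Breaking in \cite{RCVM} contain an analogous deconvolution, and it would be important to know whether it obstructs them too.

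\section*{Appendix: Two lemmas on analytic continuation}

\begin{lemma}\label{lem:gram}
Let $V$ map $(-n,n)$ into a Hilbert space. Suppose that $\langle V(t),V(r)\rangle$ is the restriction of a function $G$ holomorphic on $\mathbb D^2$, where $\mathbb D=\{|t|<n\}$. Then $V$ extends holomorphically to $\mathbb D$, with values in the closed span of its original values.
\end{lemma}

\begin{proof}
Consider the $k$-th divided differences of $V$ at $0,\epsilon,\dots,k\epsilon$. The inner product of two of them tends to the Taylor coefficient $G_{kk}$ as both steps tend to zero. They therefore converge to a vector $w_k$. In the same way $\langle w_k,w_l\rangle=G_{kl}$ and $\langle w_k,V(r)\rangle=\partial_t^kG(0,r)/k!$. Cauchy's estimates for $G_{kk}$ show that $\sum_kw_kt^k$ converges in $\mathbb D$. For real $t$, expanding the square gives $\|V(t)-\sum_kw_kt^k\|^2=0$.
\end{proof}

\begin{lemma}\label{lem:div}
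Let $F$ be an entire function on $\mathbb C^2$ with values in a Banach space, and let $N\not\equiv0$ be a scalar entire function. Suppose that $L(F)/N$ is entire for each $L$ in a separating family of continuous linear functionals. Then $F/N$ is entire.
\end{lemma}

\begin{proof}
Given $\zeta_0\in\mathbb C^2$, choose $e\in\mathbb C^2$ such that $N(\zeta_0+we)\ne0$ for $|w|=1$. For $\zeta$ near $\zeta_0$, the average $\Xi(\zeta)$ of $(F/N)(\zeta+we)$ over this circle is holomorphic. The mean value property gives $L(\Xi)=L(F)/N$ for each $L$. Hence $N\Xi=F$ near $\zeta_0$.
\end{proof}

\end{document}
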